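# How Much Curvature Can a Ranking Withstand? Minimax Gradient Direction Recovery for Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $N$ evaluations contains about $N^2$ comparisons, but unknown curvature contaminates almost all of them. Pan, Xia and Chan (2026) studied the recovery of a gradient direction to angle $\varepsilon$ in dimension $d$. They showed that rankings improve on antipodal signs when the relative shell variation $\tau$ is at most $c\varepsilon/\sqrt d$, and that the improvement vanishes on quadratics with unbounded $\tau$. For quadratics with a prescribed smallest probing radius, we determine the minimax evaluation cost at every $\tau$ and every number $R$ of feedback rounds, up to factors polylogarithmic in $d/\varepsilon$. In one round the cost is
$$
\widetilde\Theta\Big(d+\min\Big\{\sqrt{d(1+\tau)/\varepsilon},\ \ d\log(2+\tau)/\sqrt\varepsilon,\ \ d/\varepsilon\Big\}\Big).
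$$
In $R$ rounds, rankings halve the accuracy exponent of signs at all polynomially bounded curvatures. The rate reaches that of signs only when $\log(1+\tau)\ge d^{R-1}\varepsilon^{-1+1/(2R)}$. The upper bound uses the unknown curvature as a ruler against which gradient components are measured, and it tolerates bounded errors in the ranked values. The lower bound simulates adaptive rankings by noisy linear observations. When values have finite resolution, the one-round law holds with no restriction on the queries.

## 1 Introduction

Comparison-based optimizers often begin an iteration by estimating the direction of the gradient (Cai et al., 2022; Tao et al., 2026; Scheinberg and Xiong, 2026). If a batch of points can be ranked at once, two resources matter: the number of evaluated points, called *endpoints*, and the number of feedback rounds. Comparing each point only with its antipode cancels curvature exactly. Using the whole ranking offers quadratically more comparisons, but exposes them to an unknown Hessian.

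Pan et al. (2026) measured this exposure by the relative shell variation $\tau$, the oscillation of the curvature term on the query sphere divided by the size of the linear term. They settled two extremes. If $\tau\le c\varepsilon/\sqrt d$, one ranking of $\widetilde O(d+\sqrt{d/\varepsilon})$ endpoints suffices, whereas signs need $\Theta(d/\varepsilon)$. On quadratics with no bound on $\tau$, rankings and signs both cost $\Theta(dR(\varepsilon^{-1/R}-1))$ in $R$ rounds. The first result requires curvature below the resolution being sought. The second uses a curvature scale that depends on the algorithm and is not quantified. Most instances lie in between. In particular, $\tau$ grows without bound as an optimizer with a fixed probing radius approaches an anisotropic minimum.

We close this gap for quadratics. The main idea is that large curvature can be used for measurement. It creates steep slopes near a point and near its antipode, so a small sideways displacement can offset the difference between their values. The displacement that produces a tie measures a gradient component in units of a Hessian entry. Symmetry of the Hessian supplies a second measurement in the same units, and the units cancel. A ranking locates each tie as a vernier does, with $M$ points giving relative precision about $M^{-2}$.

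The contributions are as follows.

1. We determine the minimax endpoint cost jointly in $d$, $\varepsilon$, $\tau$ and $R$ (Theorem 1). The hidden factors do not depend on $\tau$.
2. We show that on quadratics the fast one-round rate extends from $\tau\le c\varepsilon/\sqrt d$ to $\tau=O(1)$, and we locate the exponentially large curvature at which the sign barrier begins (Corollary 2).
3. We determine the one-round minimax cost for unrestricted queries when the ranked values have bounded errors (Theorem 3).

## 2 Problem Setup and Chord Information

### 2.1 A Four-Point Example in Two Dimensions

Let $f(x)=g^\top x+\frac12x^\top Hx$ on the unit circle. For every $h$,
$$
\begin{aligned}
f(\cos h,\sin h)-f(-\cos h,\sin h)&=2\cos h\,(g_1+H_{12}\sin h),\\
f(\sin h,\cos h)-f(\sin h,-\cos h)&=2\cos h\,(g_2+H_{12}\sin h).
\end{aligned}
$$
At $h=0$ these are antipodal comparisons, which reveal the signs of $g_1$ and $g_2$. If $|H_{12}|>\|g\|$, the two pairs tie at $\sin h=-g_1/H_{12}$ and $\sin h=-g_2/H_{12}$. The ratio of these numbers is $g_1/g_2$, however large $H$ is. Increasing the curvature only moves the ties closer to the antipodal positions, where a uniform design is unlikely to find them.

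### 2.2 Objective and Ranking Feedback

The objective is $f(x)=b+g^\top x+\frac12x^\top Hx$ on $\mathbb R^d$, with $g\ne0$ and $H$ symmetric. The target is $u=g/\|g\|$. At radius $a$, the relative shell variation is
$$
\tau_a=\frac{a\,(\lambda_{\max}(H)-\lambda_{\min}(H))}{2\|g\|}.
$$
In each round, a measurable and possibly randomized procedure submits a batch of endpoints. A *batch oracle* returns their weak order. A *cumulative oracle* returns the weak order of all endpoints submitted so far. With *resolution* $\nu$, the oracle ranks by an unknown fixed measurable function $\tilde f$ with $|\tilde f-f|\le\nu$. This covers rounding and bounded Taylor remainders.

Let $N_\star(d,\varepsilon,\tau,R)$ be the least hard endpoint budget of an $R$-round procedure that queries only points with $\|x\|\ge a$, receives exact rankings, and satisfies
$$
\mathbb P\{\operatorname{angle}(\widehat u,u)\le\varepsilon\}\ge3/4 \tag{1}
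$$
on every quadratic with $\tau_a\le\tau$. Without a smallest radius, exact rankings would let a procedure remove the curvature by shrinking its queries. Section 3.3 replaces this restriction by finite resolution.

Throughout, $d\ge3$, $0<\varepsilon\le1/10$ and $\Lambda=\log(d/\varepsilon)>3$. The letters $c,C$ denote positive absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide only fixed powers of $\Lambda$.

## 3 The Endpoint–Round–Curvature Law

### 3.1 Recovery at Every Shell Variation

For real $N\ge d$, put $J_r(N)=\max\{1,N^{-r}\log(1+\tau)\}$ and
$$
\mathcal E_1(N)=(1+\tau)\Big(\frac d{N^2}\Big)^R,\qquad
\mathcal E_2(N)=\prod_{r=0}^{R-1}\min\Big\{\frac dN,\ \Big(\frac{d\,J_r(N)}N\Big)^2\Big\}.
$$
Let $\mathcal E=\min\{\mathcal E_1,\mathcal E_2\}$, and let $N_0$ be the least real $N\ge d$ with $\mathcal E(N)\le\varepsilon$.

**Theorem 1 (Minimax cost for quadratics).** For every $\tau\ge0$ and every integer $R\ge1$, under either oracle,
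$$
N_\star(d,\varepsilon,\tau,R)=\widetilde\Theta(N_0).
$$
The upper bound uses batch rankings on the sphere $\|x\|=a$ and remains valid at resolution $\nu\le\varepsilon a\|g\|/(\Lambda^C\sqrt d)$. The lower bound allows exact cumulative rankings. It holds even if $H$ is positive definite with condition number below any prescribed $\kappa>1$.

Solving $\mathcal E(N)\le\varepsilon$ gives the following cases.

**Corollary 2 (Explicit regimes).**

1. In one round, for every $\tau\ge0$,
$$
N_\star=\widetilde\Theta\Big(d+\min\Big\{\sqrt{\frac{d(1+\tau)}\varepsilon},\ \frac{d\log(2+\tau)}{\sqrt\varepsilon},\ \frac d\varepsilon\Big\}\Big). \tag{2}
$$
2. If $\log(1+\tau)=\widetilde O(1)$, then for every $R$,
$$
N_\star=\widetilde\Theta\Big(d+\min\big\{\sqrt d\,(1+\tau)^{1/(2R)},\,d\big\}\,\varepsilon^{-1/(2R)}\Big).
$$
3. The rate $N_0$ never exceeds the sign rate $d\varepsilon^{-1/R}$. The two are equal exactly when
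$$
1+\tau\ge\tau_\star:=\max\big\{d^R/\varepsilon,\ \exp\big(d^{R-1}\varepsilon^{-1+1/(2R)}\big)\big\}.
$$

For the third case, evaluate at $N=d\varepsilon^{-1/R}$. There $\mathcal E_1=(1+\tau)\varepsilon^2/d^R$. Also $\mathcal E_2\le\varepsilon$, with equality exactly when $J_{R-1}^2\ge\varepsilon^{-1/R}$.

**Separate rulers.** The term $\mathcal E_2$ comes from about $d$ planar problems with $M=N/d$ endpoints each. A round of signs improves precision by a factor $M$, and a round of tie measurements improves it by $M^2$. Tie measurements need the order of magnitude of the curvature. There are initially about $\log\tau$ candidates, and each round divides their number by $N$. A round with $J_r$ remaining candidates splits its endpoints among them.

**A shared ruler.** Arcs through a common point have overlapping ranges of values, so one finely sampled arc can serve as the ruler for $d$ others. This gains a factor $N^2/d$ per round. It measures the gradient at the common point, which may be $1+\tau$ times larger than $g$. These two effects give $\mathcal E_1$.

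**Table 1.** Endpoint costs with complete rankings. The first two rows are due to Pan et al. (2026).

| Instance | Rounds | Cost |
|---|---|---|
| Even nuisance, $\tau\le c\varepsilon/\sqrt d$ | $1$ | $\widetilde\Theta(d+\sqrt{d/\varepsilon})$ |
| Quadratic, unbounded $\tau$ | $R$ | $\Theta(dR(\varepsilon^{-1/R}-1))$ |
| Quadratic, $1+\tau\le d^R$ | $R$ | $\widetilde\Theta\big(d+\sqrt d\,((1+\tau)/\varepsilon)^{1/(2R)}\big)$ |
| Quadratic, $d^R\le1+\tau\le(d/\varepsilon)^{O(R)}$ | $R$ | $\widetilde\Theta(d\varepsilon^{-1/(2R)})$ |
| Quadratic, $d\le\tau\le e^{1/\sqrt\varepsilon}$ | $1$ | $\widetilde\Theta(d\log\tau/\sqrt\varepsilon)$ |
| Quadratic, $1+\tau\ge\tau_\star$ | $R$ | $\widetilde\Theta(d\varepsilon^{-1/R})$ |

### 3.2 Limits on Arbitrary Designs

Counting possible rankings does not reveal the dependence on $\tau$. We instead draw $g$ and $H$ from Gaussian laws and let an observer answer the comparisons from noisy linear measurements. The few comparisons that remain uncertain are settled by revealing the objective on a small subspace. The observer's posterior stays exactly Gaussian, so its uncertainty can be followed through adaptive rounds.

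Two geometric facts determine how much the observer must measure. Comparisons that are insensitive to curvature must be nearly antipodal, and large groups of such comparisons concern only a few directions. Also, the clusters of $N$ points split at most $N$ times across all length scales, so no design can serve every curvature scale. Appendix C turns these facts into the matching bound.

### 3.3 Recovery with Unrestricted Radii

Finite resolution determines a smallest useful radius, and hence an effective shell variation.

**Theorem 3 (One round at finite resolution).** Fix $g_{\min},\nu>0$ and $L\ge0$. Consider one-round procedures with arbitrary queries in $\mathbb R^d$. Require (1) at resolution $\nu$ for every quadratic with $\|g\|\ge g_{\min}$ and $\lambda_{\max}(H)-\lambda_{\min}(H)\le L$. The least endpoint budget is given by (2) with
$$
\tau=\frac{\sqrt d\,L\nu}{\varepsilon\,g_{\min}^2}.
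$$

All three regimes of (2) therefore occur even when the procedure chooses its own radii.

## 4 Related Work

**Ordinal direction recovery.** The closest work is Pan et al. (2026), from which we take the oracle model, the shell variation and the question of when rankings improve on signs. Their upper bound covers arbitrary even nuisances and every consistent direction. Ours concerns a point estimate for quadratics and uses designed queries. They list joint optimality in $d$ and $R$ as open even at small variation, and Corollary 2 settles this for quadratics up to logarithms. Nguyen et al. (2011) studied reconstruction from the order of purely linear measurements, and Tang et al. (2024) built descent directions from rankings.

Tao et al. (2026) and Scheinberg and Xiong (2026) obtain optimal or nearly optimal sequential comparison counts at sufficiently small radii. Like Tao et al. and Pan et al., we estimate gradient components relative to a pivot. Chen et al. (2026) study comparisons whose error probability depends smoothly on the value gap, which is a different observation model.

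**Tools.** Our decoder uses least absolute deviations to tolerate gross errors, following Candès and Tao (2005). Tracking a posterior under increasingly precise Gaussian observations is the viewpoint of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Lemma 11 uses a Gaussian rotation argument of the kind used by Kane (2011). The passage to a dominant curvature term through a finite decision tree follows Pan et al.

## 5 Discussion and Limitations

On quadratics, shell variation has a polynomial price only up to $\tau\approx d^R$. Beyond that point it enters through $\log\tau$, which measures the uncertainty about the curvature scale. The barrier of Pan et al. is thus the cost of searching for an unknown scale.

**Limitations.** The logarithmic factors are large and have not been optimized, and we make no empirical claims. The procedures need an upper bound on $\tau_a$. The upper bound uses quadratic structure and does not cover arbitrary even nuisances. To handle queries at several radii, the lower bounds use the fact that the isotropic part of $H$ is unconstrained. We have not determined the multi-round version of Theorem 3 or the cost of a full optimization run.

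## 6 Conclusion

For quadratic objectives, one formula gives the minimax cost of gradient direction recovery at all dimensions, accuracies, curvatures and round budgets, up to logarithms. With suitably placed queries, rankings keep their square-root advantage in accuracy at every polynomial curvature, and they lose it entirely only at exponential curvature.

# Appendix

**Appendix guide.** Appendix A develops two estimation tools. Appendices B and C prove the two halves of Theorem 1, and Appendix D proves Theorem 3.

The definitions give
$$
d\le N_0\le d\varepsilon^{-1/R},\qquad \mathcal E(\lambda N)\le\lambda^{-R}\mathcal E(N)\quad(\lambda\ge1). \tag{3}
$$
We use one result of Pan et al. (2026, Appendix C). Any procedure satisfying (1) on all functions $u^\top x+\|x\|^2/2$ with $\|u\|=1$ needs at least $d\cos^2\varepsilon/2$ endpoints, for any radii and any number of cumulative rounds. Hence $N_\star\ge d/3$.

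If $R>\Lambda$, then $N_0\le ed$, and the case $R=\lfloor\Lambda\rfloor$ supplies an upper bound $\widetilde O(d)$. We therefore assume $R\le\Lambda$.

## A Two Estimation Tools

In Appendices A and B we rescale so that $f(x)=u^\top x+x^\top Ax$ on the unit sphere. The eigenvalues of $A$ then span an interval of length $\tau_a$. By (3), it suffices to reach error $O(\varepsilon)$ when $\varepsilon$ is below a small absolute constant and $\nu\le\varepsilon/(\Lambda^6\sqrt d)$.

A statement holds *typically* if its failure probability can be made smaller than any prescribed absolute constant by adjusting the other constants. A bounded intersection of typical events is typical. If each of $n$ events is typical, then typically all but $n/256$ of them occur, by Markov's inequality.

### A.1 Reading one arc against another

An *arc* is a map $t\mapsto x(\theta_0+\rho t)$, where $x(\cdot)$ parametrizes a great circle by angle. Its *profile* is its composition with $f$, an entire function of $t$. Two arcs with profiles $F_1,F_2$ and nonzero slopes $\lambda_i=F_i'(0)$ are *$K$-matched*, for $K\ge1$, if
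$$
\frac1K\le\Big|\frac{\lambda_1}{\lambda_2}\Big|\le K,\qquad |F_1(0)-F_2(0)|\le K|\lambda_2|,\qquad |F_i'(z)-\lambda_i|\le\frac{|\lambda_i|}2
$$
for $i=1,2$ and all complex $|z|\le20K$.

By Rouché's theorem, $F_2$ takes every value at distance less than $10K|\lambda_2|$ from $F_2(0)$ exactly once in this disc. For $|t|\le4$ we have $|F_1(t)-F_2(0)|\le7K|\lambda_2|$. So the *tie map* $\psi=F_2^{-1}\circ F_1$ is holomorphic on $|t|\le4$ and real on the real axis, with
$$
|\psi(0)|\le2K,\qquad 1/(3K)\le|\psi'|\le3K .
$$
For real $|t|\le4$ and $|s|\le20K$, the mean value theorem gives
$$
F_2(s)-F_1(t)=\vartheta\lambda_2\,(s-\psi(t))\quad\text{for some }\vartheta\in[1/2,3/2]. \tag{4}
$$

**Lemma 4 (Vernier).** Fix a constant $K$. Let $0<\delta\le1$ and $L_\delta=\log(3/\delta)$. Let $\xi_1,\dots,\xi_k\in(0,1]$ have product at most $\delta$, and let $n_1,\dots,n_k$ be positive integers. There is a $k$-round procedure whose round $i$ uses

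- $O(L_\delta^4n_i)$ points of the first arc, at positions fixed in advance, and
- $O\big(L_\delta^5(1+1/(n_i\xi_i))\big)$ points of the second arc.

If the arcs are $K$-matched and $\nu\le\delta|\lambda_2|/100$, it typically returns a polynomial $P$ with
$$
\max_{[-1,1]}|P-\psi|\le9\delta,\qquad |P'(0)-\psi'(0)|\le CL_\delta^2\,\delta .
$$

*Proof.* Halve every $\xi_i$ and stop at the first round in which the running product is at most $\delta$. Enlarge the last factor, to at most $1/2$, so that the product lies in $[\delta/2,\delta]$. There are now $O(L_\delta)$ rounds.

Choose an integer $p=\Theta(L_\delta)$ with $5K4^{-p}\le\delta/22$, and split $[-1,1]$ into $4p^2$ equal cells. For polynomials $D$ of degree at most $p$, Markov's polynomial inequality states that $\|D'\|_\infty\le p^2\|D\|_\infty$ on $[-1,1]$. Consequently,
$$
|D|\le b\text{ at some point of each cell}\quad\Longrightarrow\quad\|D\|_\infty\le2b. \tag{5}
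$$

*One round.* Let $\chi$ be holomorphic on $|t|\le4$ and real on the real axis, with $|\chi(0)|\le3K$ and $1/(3K)\le|\chi'|\le3K$. Put $w=\xi_i/11$. Suppose that we are told whether $s>\chi(t)$ for every queried $t$ and $s$, and that the report is correct whenever $|s-\chi(t)|\ge w$. We show how to estimate $\chi$ within $\xi_i$.

Since $|\chi|\le15K$ on the disc, its degree-$p$ Taylor polynomial $P^*$ is within $5K4^{-p}\le w$ of $\chi$ on $[-1,1]$. Query $n_i$ equally spaced values of $t$ in each cell, and $m$ independent uniform values of $s$ in $[-7K,7K]$. By linear programming, find a polynomial $P$ of degree at most $p$ with $P(t)\le s+2w$ whenever $s$ is reported above $\chi(t)$, and $P(t)\ge s-2w$ otherwise. The polynomial $P^*$ is feasible.

Within a cell, the values $\chi(t)$ at queried points are at least $1/(6Kp^2n_i)$ apart. The union of their windows $[\chi(t)+w,\chi(t)+2w]$ therefore has length at least $\min\{n_iw,1/(6Kp^2)\}$. The same holds for the reflected windows below $\chi(t)$. With $m=CL_\delta^3(1+1/(n_i\xi_i))$, each union contains a sample except with probability $e^{-C'L_\delta}$, where $C'$ grows with $C$.

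On these events, each cell contains a point where $P-P^*\le5w$ and a point where $P-P^*\ge-5w$. By continuity it contains a point where $|P-P^*|\le5w$. Then (5) gives $\|P-\chi\|_\infty\le11w=\xi_i$.

*Iteration.* Apply this step first to $\chi=\psi$. Suppose next that each cell midpoint $t_0$ has an estimate $\hat s$ within $\Delta=\xi_1\cdots\xi_{i-1}\le1/2$ of $\psi(t_0)$. Apply the step to
$$
\chi(t)=\big(\psi(t_0+\Delta t)-\hat s\big)/\Delta,
$$
querying the two arcs at $t_0+\Delta t$ and $\hat s+\Delta s$. This reduces the error at $t_0$ to $\Delta\xi_i$.

All queried parameters lie in the range of (4). Since $\Delta w\ge\delta/22$, every required report comes from a value gap of at least $\delta|\lambda_2|/44>2\nu$. The sign of $\lambda_2$ is read from two extra points, $s=\pm1$, in the first round. A union bound covers all $O(L_\delta^5)$ sampling events.

Finally, choose $P$ of degree at most $p$ within $2\delta$ of all midpoint estimates. The Taylor polynomial $P^*$ of $\psi$ is feasible, so (5) gives $\|P-P^*\|_\infty\le8\delta$. This proves the first bound. The second follows from Markov's polynomial inequality, because $P^*$ and $\psi$ have the same derivative at $0$. ∎

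### A.2 Regression with gross errors

**Lemma 5.** Fix $w\in\mathbb R^d$ and a subspace $S$ of dimension at most $k$, where $k\ge1$. Let $z_1,\dots,z_n$ be independent standard Gaussian vectors, with $n\ge Ck$. Typically the following holds for all $\hat y\in\mathbb R^n$ and $\delta\ge0$. If $|\hat y_j-w^\top z_j|\le\delta$ for all but $n/256$ indices, then every minimizer $\hat w\in S$ of $\sum_j|\hat y_j-\hat w^\top z_j|$ satisfies
$$
\|\hat w-w\|\le C\big(\delta+\operatorname{dist}(w,S)\big).
$$

*Proof.* Let $w_0$ be the projection of $w$ onto $S$. Typically, for all $h\in S$,
$$
\sum_j|h^\top z_j|\ge\frac n2\|h\|,\qquad \sum_j(h^\top z_j)^2\le4n\|h\|^2,\qquad \sum_j|(w-w_0)^\top z_j|\le Cn\|w-w_0\|.
$$
For the first bound, symmetrization and contraction show that the expected uniform deviation from $n\sqrt{2/\pi}$ over unit $h$ is $O(\sqrt{nk})$. The second is the usual Gaussian operator-norm bound, and the third is Markov's inequality.

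Let $I$ be the exceptional set and $h=\hat w-w_0$. Optimality and the triangle inequality give
$$
\sum_j|h^\top z_j|-2\sum_{j\in I}|h^\top z_j|\le2\sum_{j\notin I}|\hat y_j-w_0^\top z_j|.
$$
By Cauchy–Schwarz the left side is at least $n\|h\|/4$. The right side is at most $Cn(\delta+\|w-w_0\|)$. ∎

## B Proof of the Upper Bound

### B.1 Random great circles

Let $(b_1,b_2)$ be a uniform orthonormal pair and $x(\theta)=b_1\cos\theta+b_2\sin\theta$. Let $\sigma$ be the norm of the projection of $u$ onto their plane. Then
$$
F(\theta):=f(x(\theta))/\sigma=\sin(\theta-\theta_*)+Q(\theta),\qquad Q(\theta)=\text{const}+T\cos2(\theta-\phi),
$$
with $T\ge0$. The planar problem is to find $\theta_*$ modulo $\pi$.

**Lemma 6.** Typically,
$$
c/\sqrt d\le\sigma\le C/\sqrt d,\qquad c\tau_a/d\le T\le C\sqrt d\,\tau_a,\qquad |Q'(\theta_*)\pm1|\ge c .
$$

*Proof.* The first claim follows from $\mathbb P\{\sigma^2>t\}=(1-t)^{(d-2)/2}$. For the second, note that $|b_1^\top Ab_2|\le T\le\tau_a/(2\sigma)$. In an eigenbasis of $A$ with ordered eigenvalues $a_i$, the component of $Ab_1$ orthogonal to $b_1$ has squared norm
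$$
\sum_ib_{1i}^2\,(a_i-b_1^\top Ab_1)^2\ge\min\{b_{11}^2,b_{1d}^2\}\,\tau_a^2/4 .
$$
This is typically at least $c\tau_a^2/d$. Taking the inner product with $b_2$ typically divides the norm by at most $C\sqrt d$.

For the third claim, write $x_*=x(\theta_*)$ and $x'(\theta_*)=\sigma u+\sqrt{1-\sigma^2}\,y$. By rotation invariance, $(x_*,y)$ is a uniform orthonormal pair in $u^\perp$, independent of $\sigma$. We have $Q'(\theta_*)=X+\mu Y$, where
$$
X=2u^\top Ax_*,\qquad Y=2y^\top Ax_*,\qquad \mu=\sqrt{1-\sigma^2}/\sigma .
$$
The variable $X$ is distributed as $r\cos\varphi$, with $\varphi$ uniform and independent of $r$. Hence $\mathbb P\{|X\pm1|\le t\}\le C\sqrt t$ for $t\le1/2$.

If $|X\pm1|>t$ and $|X\pm1+\mu Y|\le t^2$, then $\mu|Y|/|X\pm1|\in[1-t,1+t]$. Since $\mathbb P\{\mu^{-2}>s\}=(1+s)^{-(d-2)/2}$, the density of $\log\mu$ is at most $2$. As $\mu$ is independent of $(X,Y)$, this event has probability $O(t)$. Now take $t$ to be a small constant. ∎

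In the units of $F$, the resolution is therefore typically an arbitrarily small constant multiple of $\varepsilon$.

### B.2 Curvature as a ruler

Direct expansion gives the chord identity
$$
F(m+h)-F(m+\pi-h)=2\cos h\,\big[\sin(m-\theta_*)+Q'(m)\sin h\big]. \tag{6}
$$
The two points tie when $\sin h=\zeta(m):=-\sin(m-\theta_*)/Q'(m)$. We set $|\zeta(m)|=\infty$ if $Q'(m)=0$. Since $Q'(m+\pi/2)=-Q'(m)$,
$$
\tan(\theta_*-m)=\zeta(m)/\zeta(m+\pi/2). \tag{7}
$$
A *probe* at $m$ with level $s\le1/2$ makes the two comparisons in (6) with $\sin h=\pm s$. It *fires* if their outcomes differ. Suppose the resolution of $F$ is at most $|\sin(m-\theta_*)|/4$. Then the probe fires when $s\ge2|\zeta(m)|$ and does not fire when $s\le|\zeta(m)|/2$.

**Lemma 7 (Ruler).** Let $1\le J\le M$, $k\ge1$ and $\max\{\varepsilon,J^2M^{-2k}\}\le\delta\le1$. Suppose that

- $Q'(m)^2\ge C_1(1+T)$, for a large absolute constant $C_1$;
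- $|\zeta(m)|$ lies in a known interval $[s_-,s_+]$ with $\log(s_+/s_-)=\widetilde O(J)$;
- the resolution of $F$ is at most $c\delta|\sin(m-\theta_*)|$.

Then $k$ rounds of $\widetilde O(M)$ endpoints typically determine $\zeta(m)$ with relative error at most $\delta/4$.

*Proof.* Write $\zeta=\zeta(m)$, so that $|\zeta|\le1/|Q'(m)|\le C_1^{-1/2}$. For each dyadic $s\in[s_-/2,\min\{4s_+,1/2\}]$, make a probe at level $s$. In the same round, start Lemma 4 on the arcs $x(m+\rho t)$ and $x(m+\pi-\rho t)$ with $\rho=4s$. Use accuracy $\delta'=\delta/1200$ and
$$
\xi_1=(J/M)^2/1200,\quad n_1=\lceil M/J\rceil,\qquad \xi_i=M^{-2},\quad n_i=\lceil M\rceil\quad(i\ge2).
$$
After the first round, continue only with the smallest level that fires. This choice is independent of the random points in Lemma 4, and it gives $2|\zeta|<\rho<16|\zeta|$. Every round costs $\widetilde O(M)$.

The slopes of the selected arcs are
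$$
\lambda_1=\rho\,\big(Q'(m)+\cos(m-\theta_*)\big),\qquad \lambda_2=-\rho\,\big(Q'(m)-\cos(m-\theta_*)\big).
$$
They have opposite signs, and their moduli lie between $\rho|Q'(m)|/2$ and $3\rho|Q'(m)|/2$. In particular,
$$
|\lambda_2|\ge|\sin(m-\theta_*)|=|F_1(0)-F_2(0)|/2 .
$$
For $|z|\le60$,
$$
|F_i'(z)-\lambda_i|\le C\rho^2(1+T)\le(16C/C_1)\,\rho|Q'(m)| .
$$
The arcs are thus $3$-matched, and the resolution condition of Lemma 4 holds.

Their tie map is decreasing. By (6), it fixes $t_*=\arcsin(\zeta)/\rho\in[-1,1]$. Let $\hat t$ minimize $|P(t)-t|$ on $[-1,1]$. Then $|\hat t-t_*|\le|\psi(\hat t)-\hat t|\le18\delta'$. Hence $\sin(\rho\hat t)$ is within $288\delta'|\zeta|\le\delta|\zeta|/4$ of $\zeta$. ∎

**Lemma 8 (One circle).** Let $1\le J\le M$ and $J^2M^{-2R}\le\varepsilon$. Suppose $\tau_a\le\tau'$, where $\tau'$ is known and $\log(1+\tau')=\widetilde O(J)$. Then $R$ rounds of $\widetilde O(M)$ endpoints on a random great circle typically determine $\theta_*$ modulo $\pi$ within $O(\varepsilon)$.

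*Proof.* Draw $m$ uniformly. Typically $|\sin(m-\theta_*)|\ge c_0$, $|\cos(m-\theta_*)|\ge c_0$ and $|Q'(m)|\ge c_0T$ for a constant $c_0$. In the first round, probe at $m$ with a small constant level $s_0$ and start both methods below.

*The probe fires.* Then $|Q'(m)|\ge c_0/(2s_0)$. Since $T\le|Q'(m)|/c_0$, a small $s_0$ ensures $Q'(m)^2\ge C_1(1+T)$. By Lemma 6, both $|\zeta(m)|$ and $|\zeta(m+\pi/2)|$ lie in $[c/(\sqrt d(1+\tau')),1]$. Apply Lemma 7 at both points with $\delta=\varepsilon$, and use (7).

*The probe does not fire.* Then $T\le2/(c_0s_0)$, so $F''$ is bounded on the strip $|\operatorname{Im}z|\le1$. By Lemma 6, $|F'(\theta_*)|$ and $|F'(\theta_*+\pi)|$ lie in $[c,C]$. Hence there are constants $K,\rho$ such that the arcs $x(\theta_0+\rho t)$ and $x(\theta_0+\pi+\rho t)$ are $K$-matched whenever $\theta_0$ is within $\rho$ of $\theta_*$ modulo $\pi$.

Start Lemma 4 at every $\theta_0$ in a grid of mesh $\rho/4$, with $\delta=\varepsilon$, $\xi_i=M^{-2}$ and $n_i=\lceil M\rceil$. Also compare each $x(\theta_0)$ with its antipode. Continue only at a grid point where the observed antipodal sign changes. Its tie map has a fixed point in $[-1,1]$, so the minimizer $\hat t$ of $|P(t)-t|$ satisfies $|\psi(\hat t)-\hat t|\le18\varepsilon$. By (4),
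$$
2|\sin(\theta_0+\rho\hat t-\theta_*)|=|F_1(\hat t)-F_2(\hat t)|=O(\varepsilon).\qquad∎
$$

### B.3 From circles to a direction

**Lemma 9.** Let $z_0,\dots,z_n$ be independent standard Gaussian vectors, with $n=\lceil Ck\rceil$. Let $S$ be a subspace of dimension at most $k$, independent of them. Suppose that for each $j\ge1$, the angle $\theta_*$ of the circle in $\operatorname{span}(z_0,z_j)$ is typically estimated modulo $\pi$ within $O(\varepsilon)$. With one further antipodal comparison, which can be made in the first round, $u$ is typically recovered within angle $O(\varepsilon+\operatorname{dist}(u,S))$.

*Proof.* Let $\sigma_ju_j$ be the projection of $u$ onto the $j$th plane, with $\|u_j\|=1$. The estimate of $\theta_*$ gives $\pm u_j$ within $O(\varepsilon)$. Put $w=u/(u^\top z_0)$, so that
$$
w^\top z_j=\frac{u_j^\top z_j}{u_j^\top z_0}.
$$
Typically $\|z_0\|,\|z_j\|\le C\sqrt d$ and $c\le|u^\top z_0|\le C$. By Lemma 6, $|u_j^\top z_0|=|u^\top z_0|/\sigma_j\ge c\sqrt d$. Each $w^\top z_j$ is thus typically known within $O(\varepsilon)$.

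Apply Lemma 5 conditionally on $z_0$ and $S$. Comparing $\pm z_0/\|z_0\|$ gives the sign of $u^\top z_0$, which orients $\hat w$. ∎

### B.4 Achieving $\mathcal E_2$

Suppose $\mathcal E_2(N_0)\le\varepsilon$. Since $\mathcal E_2(d)=1$, continuity and minimality of $N_0$ give equality. Put $M=N_0/d$ and $J_r=J_r(N_0)$. We use Lemma 9 with $S=\mathbb R^d$, so each of the $O(d)$ circles may spend $\widetilde O(M)$ endpoints per round.

An antipodal comparison returns the sign of $\sin(\theta-\theta_*)$ unless its modulus is below $c\varepsilon$. Subdividing a bracket with $O(M)$ such comparisons per round therefore confines $\theta_*$ to an interval of length $M^{-r}/4$ after $r\ge1$ rounds, provided $M^{-r}\ge\varepsilon$.

If $J_r^2\ge M$ for all $r<R$, then $\varepsilon=M^{-R}$ and these sign rounds suffice. Otherwise let $r$ be the first index with $J_r^2<M$. All later $J_s$ equal $1$, so
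$$
\varepsilon=M^{-r}\cdot J_r^2M^{-2(R-r)} . \tag{8}
$$
If $r=0$, apply Lemma 8. It remains to treat $1\le r<R$.

*Finding the scale.* Take an auxiliary random circle with a uniform point $m_0$, and put $\zeta_0=|\zeta(m_0)|$. By Lemma 6, typically
$$
c/(\sqrt d\,\tau_a)\le\zeta_0\le Cd/\tau_a .
$$
In the first round, probe at $m_0$ with level $(\varepsilon/d)^5$ and start both of the following alternatives.

If the probe does not fire, then $\tau_a\le(d/\varepsilon)^7$. Lemma 8 applies with $J=1$, because $M^{-2R}\le\varepsilon$.

If it fires, then each circle typically has $T\ge\varepsilon^{-4}$, and $\zeta_0\in[c/(\sqrt d(1+\tau)),1/2]$. A round of $O(N_0)$ probes at geometrically spaced levels reduces a bracket of length $\mathcal L$ for $\log\zeta_0$ to one of length $\mathcal L/N_0+O(1)$. After $r$ rounds its length is $\widetilde O(J_r)$. During the same rounds, use signs to bracket $\theta_*$ on every circle in an interval of length $\ell=M^{-r}/4\ge\varepsilon/4$.

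*Using the scale.* On each circle, draw $m$ uniformly from the interval of length $\ell$ that begins a distance $\ell$ to the right of the bracket. Then $\ell\le m-\theta_*\le3\ell\le3/4$, and typically $|Q'(m)|\ge c\ell T$. Since $T\ge\varepsilon^{-4}$, this gives $Q'(m)^2\ge C_1(1+T)$.

Both $|\zeta(m)|$ and $|\zeta(m+\pi/2)|$ lie in $[c\ell/T,\,C/(\ell T)]$. They are therefore within a factor $(d/\varepsilon)^C$ of $\zeta_0$. Apply Lemma 7 at both points, with $J=J_r$, $k=R-r$ and $\delta=\varepsilon M^r$, as (8) permits. The resolution condition holds because $\delta\ell=\varepsilon/4$. By (7), the error in $\theta_*$ is $O(\delta\ell)=O(\varepsilon)$.

### B.5 Achieving $\mathcal E_1$

Suppose $\mathcal E_1(N_0)\le\varepsilon$. Then $\log(1+\tau)\le2R\log N_0=O(\Lambda^2)$. We first find a subspace of small dimension that nearly contains $u$.

Draw $x_0$ uniformly on the sphere, and let $v_\pm$ be the projections of $u\pm2Ax_0$ onto $x_0^\perp$. These are the tangential gradients at $\pm x_0$. They satisfy
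$$
\|v_\pm\|\le1+\tau,\qquad u=\tfrac12(v_++v_-)+(u^\top x_0)x_0 . \tag{9}
$$
We treat $v=v_+$; the other sign is symmetric. Draw independent standard Gaussian vectors $y_0,\dots,y_n$ in $x_0^\perp$, with $n=\lceil Cd\rceil$. Put
$$
\Phi_j(\theta)=f\big(x_0\cos\theta+(y_j/\|y_j\|)\sin\theta\big).
$$
All these profiles have the same value at $0$. Typically $|\Phi_j'(0)|=|v^\top y_j|/\|y_j\|$ is within a constant factor of $\|v\|/\sqrt d$.

Given the $j$th circle, $x_0$ is a uniform point on it. In a fixed parametrization, the derivative of $f$ along the circle is $e^{-2i\theta}$ times a polynomial of degree at most four in $e^{i\theta}$. Each linear factor $e^{i\theta}-\omega$ typically has modulus at least $c(1+|\omega|)$ at a uniform point. It has modulus at most $e(1+|\omega|)$ on $|\operatorname{Im}\theta|\le1$. Thus typically $|\Phi_j'|\le C|\Phi_j'(0)|$ on this strip.

By Cauchy's estimate, there are constants $K,\rho$ such that the profiles $\Phi_0(\rho t)$ and $\Phi_j(\rho t)$ are typically $K$-matched, unless $v=0$. Their tie map fixes $0$ and satisfies
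$$
\frac{v^\top y_j}{v^\top y_0}=\frac{\|y_j\|}{\|y_0\|\,\psi_j'(0)} . \tag{10}
$$

For each $V=2^i\varepsilon$ in $[\varepsilon,2(1+\tau)]$, run Lemma 4 on all these pairs, with accuracy $\delta=\varepsilon/(\Lambda^5V)$ and
$$
\xi_1=\dots=\xi_R=\frac d{2\Lambda^5N_0^2},\qquad n_1=\dots=n_R=\lceil N_0\rceil .
$$
The product condition follows from $\mathcal E_1(N_0)\le\varepsilon$. All pairs share the points on the first arc. Each round therefore costs $\widetilde O(N_0)+n\,\widetilde O(N_0/d)=\widetilde O(N_0)$.

If $\|v\|\ge\varepsilon$, one of the guesses satisfies $V/2\le\|v\|\le V$. For this guess, $\delta|\lambda_2|\ge c\varepsilon/(\Lambda^5\sqrt d)$, so the resolution condition holds. Since $L_\delta=O(\Lambda^2)$, each ratio (10) is typically found within $O(\varepsilon/(\Lambda V))$. Lemma 5, applied in $x_0^\perp$ to $v/(v^\top y_0)$, yields a vector $\hat v$ with $\operatorname{dist}(v,\mathbb R\hat v)=O(\varepsilon)$. If $\|v\|<\varepsilon$, every vector has this property.

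Let $S$ be the span of $x_0$ and all vectors $\hat v$, over both signs and all guesses. Then $\dim S=O(\Lambda^2)$, and (9) shows that typically $\operatorname{dist}(u,S)=O(\varepsilon)$.

In the same $R$ rounds, run Lemma 8 on the $O(\Lambda^2)$ circles required by Lemma 9, drawn with fresh randomness. Take $M=N_0$, $J=1$ and $\tau'=\tau$, which is allowed because $N_0^{-2R}\le\mathcal E_1(N_0)\le\varepsilon$. The subspace $S$ is needed only for decoding, and it is independent of these circles because $\tilde f$ is fixed. Lemma 9 completes the upper bound. ∎

## C Proof of the Lower Bound

By (3) and $N_\star\ge d/3$, it suffices to consider a successful procedure with budget $d\le N\le d/\varepsilon$ and to prove $N_0\le\Lambda^CN$. Rescale so that $a=1$.

### C.1 Gaussian instances

Let $g\sim\mathcal N(0,I_d)$. Independently, let $G$ be standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Put
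$$
f_\beta(x)=g^\top x+\beta\,x^\top Gx .
$$
With probability at least $0.99$, we have $c\sqrt d\le\|g\|\le C\sqrt d$ and $\|G\|_{\rm op}\le C\sqrt d$. On this event, $f_\beta+t\|x\|^2$ has shell variation at most $C_0\beta$. For large $t$ its Hessian is positive definite with condition number below $\kappa$.

For a fixed private seed, the procedure has a finite decision tree. Once $t$ is large, every comparison in this tree between points of different norms is decided by their norms. Let $t\to\infty$ and use bounded convergence. For every $\beta\le\tau/C_0$, the procedure succeeds with probability at least $0.74$ when points are ordered first by norm and then by $f_\beta$. We use this oracle from now on.

For $\|x\|=\|y\|\ge1$, write
$$
p=x-y,\qquad q=x+y,\qquad W=xx^\top-yy^\top=\tfrac12(pq^\top+qp^\top).
$$
Then $p\perp q$, $\|p\|^2+\|q\|^2\ge4$, and $f_\beta(x)-f_\beta(y)=g^\top p+\beta\langle G,W\rangle$. For every orthogonal projection $\Pi$,
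$$
\|\Pi W\|_F^2=\tfrac14\big(\|\Pi p\|^2\|q\|^2+\|\Pi q\|^2\|p\|^2\big). \tag{11}
$$

### C.2 Simulating comparisons by Gaussian observations

Fix $0<n_0,\dots,n_{R-1}\le4N$. In round $r+1$, an *extended procedure* adaptively chooses the following tests and receives their signs:

- (a) at most $N^2$ quantities $\langle G,xx^\top-yy^\top\rangle$;
- (b) at most $N$ quantities $g^\top x$;
- (c) $f_\beta(x)-f_\beta(y)$ for all equal-norm pairs in a set $X$ of at most $n_r$ points of norm at least $1$.

For a large absolute constant $C_2$, put
$$
\eta=\Lambda^{-C_2}\frac d{N^2},\qquad
\gamma_r=\Lambda^{-C_2}\min\Big\{\frac dN,\Big(\frac{4d}{n_r}\Big)^2\Big\},\qquad
\alpha_r=\min\Big\{\max(1,\beta)\,\eta^r,\ \prod_{s<r}\gamma_s\Big\}.
$$
Then $\alpha_0=1$, $\eta\le\gamma_r$ and $\alpha_{r+1}\le\gamma_r\alpha_r$.

**Lemma 10 (Simulation).** Let $0<\alpha\le\alpha_R$. Every extended procedure has angular error at least $c\alpha$ with probability at least $0.9$.

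The conclusion also holds if the output may depend on $G$ and on a vector $\tilde g$, where $\tilde g\sim\mathcal N(0,(1-\alpha^2)I)$, $g-\tilde g\sim\mathcal N(0,\alpha^2I)$, $G$ and the seed are independent.

*Proof.* Fix the seed. We construct an observer who answers the tests. After $r$ rounds the observer holds a subspace $U$. It knows the projection of $g$ onto $U$, and the projection of $G$ onto the space $\mathcal S_U$ of symmetric matrices with range in $U$. It has also seen $g$ and $G$ through independent isotropic Gaussian noise, with total precisions $\alpha_r^{-2}-1$ and $\eta^{-2r}-1$.

Each observation is linear and is chosen from earlier observations. Conditionally on them, $g$ and $G$ are therefore independent Gaussians. Their covariances are $\alpha_r^2$ times the projection onto $U^\perp$ and $\eta^{2r}$ times the projection onto $\mathcal S_U^\perp$. Initially $U=\{0\}$.

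Put $k=d/(3000R)$ and $h=\lceil\log_2(1/\eta)\rceil$. A subscript $\perp$ denotes projection onto $U^\perp$, with $U$ taken at the start of the round. Round $r+1$ has three steps.

*Step 1: remove large groups of nearly antipodal pairs.* Start with $U'=U$, and write $D(x)=\operatorname{dist}(x,U')$. Call $(x,y)\in X^2$ *bad* if
$$
D(x)>\eta\|x_\perp\|\quad\text{and}\quad\|(x+y)_\perp\|\le D(x)/2 .
$$
While some $y$ forms a bad pair with more than $n_rh/k$ points $x$, add $y$ to $U'$. This at least halves $D(x)$ for each of those points. After $h$ halvings, a point fails the first condition. So at most $k$ vectors are added, and at most $n_r^2h/k$ bad pairs remain.

For an equal-norm pair that is not bad, we claim that
$$
\operatorname{dist}(p,U')\le8\operatorname{dist}(W,\mathcal S_U)+\eta\|p_\perp\| . \tag{12}
$$
Let $\Pi$ project onto $U^\perp$, so that $\operatorname{dist}(W,\mathcal S_U)\ge\|\Pi W\|_F$. If $\|q\|\ge\sqrt2$, then (11) gives $\|p_\perp\|\le\sqrt2\|\Pi W\|_F$, which suffices. Otherwise $\|p\|\ge\sqrt2$, and (11) gives $\|q_\perp\|\le\sqrt2\|\Pi W\|_F$. Since $2x=p+q$ and $D(x)\le\max\{2\|q_\perp\|,\eta\|x_\perp\|\}$,
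$$
\operatorname{dist}(p,U')\le2D(x)+\|q_\perp\|\le5\|q_\perp\|+\eta\|p_\perp\| .
$$
This proves (12).

*Step 2: measure.* Reveal the projections onto $U'$ and $\mathcal S_{U'}$, and raise both precisions to their values for $r+1$. For a given test, let $s$ and $s'$ be its conditional standard deviations before and after this step. Both are determined at the start of the round.

Tests of type (a) have $s'\le\eta s$, and all tests have $s'\le\gamma_rs$. A test of type (c) whose pair is not bad has $s'\le10\eta s$. This is immediate if $\beta\le1$, because then $\alpha_r=\eta^r$. If $\beta>1$, use $\alpha_{r+1}\le\min\{\beta\eta^{r+1},\alpha_r\}$ and (12):
$$
\begin{aligned}
s^2&=\alpha_r^2\|p_\perp\|^2+\beta^2\eta^{2r}\operatorname{dist}(W,\mathcal S_U)^2,\\
s'&\le\alpha_{r+1}\operatorname{dist}(p,U')+\beta\eta^{r+1}\operatorname{dist}(W,\mathcal S_U)\le10\eta s .
\end{aligned}
$$

*Step 3: answer.* Let $z=C\sqrt\Lambda\ge2$, and let $\mu'$ be the new conditional mean of a test. If $|\mu'|\ge zs'$, answer with the sign of $\mu'$. This answer is wrong with probability at most $e^{-z^2/2}$. Otherwise call the test *unresolved*. Add its one or two points to the subspace, reveal the corresponding projections, and answer exactly.

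Before Step 2, $\mu'$ is Gaussian with variance $s^2-s'^2$. A test with $s>0$ is therefore unresolved with probability at most $zs'/s$. This follows from the Gaussian density bound when $s'\le s/2$, and is trivial otherwise. A test with $s=0$ is never unresolved. The expected number of unresolved tests in the round is thus at most
$$
z\Big(170\,\eta N^2+\gamma_rN+\gamma_r\frac{n_r^2h}k\Big)\le z\Lambda^{-C_2}\Big(171d+\frac{16d^2h}k\Big)\le k .
$$
The last inequality holds for large $C_2$, because $R\le\Lambda$ and $h=O((1+C_2)\Lambda)$.

*Conclusion.* The final subspace has expected dimension at most $3kR=d/1000$. Its dimension is therefore at most $d/10$ with probability at least $0.99$. There are at most $18RN^2$ tests, so with probability at least $0.99$ all answers are correct and the simulated run equals the true run.

Finally, reveal $G$ and raise the total precision of the noisy observations of $g$ to $\alpha^{-2}-1$. The conditional mean of $g$ given these noisy observations alone has the joint law required of $\tilde g$. The simulated output $\widehat u$ is now known to the observer, while $g$ still has conditional covariance $\alpha^2I$ on $U^\perp$.

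If $\dim U\le d/10$, the space $(U+\mathbb R\widehat u)^\perp$ has dimension at least $d/2$. The component of $g$ in it has norm at least $c\alpha\sqrt d$ with probability at least $0.99$, whatever its mean. Also $\|g\|\le C\sqrt d$ with probability at least $0.99$. Together these four events give the claim. ∎

### C.3 Hiding the curvature scale

We first show that adaptive queries rarely produce extremely accurate cancellations.

**Lemma 11.** Let $\Theta$ be a standard Gaussian vector. Suppose a procedure observes the signs of at most $n$ linear functionals of $\Theta$ in each of $R$ adaptive rounds, and then lists at most $n$ vectors. The probability that a listed vector $\ell$ satisfies $|\langle\ell,\Theta\rangle|<\delta\|\ell\|$ is at most $4n(2n)^R\delta$.

*Proof.* Fix the seed. Let $\Xi$ be an independent copy of $\Theta$, let $t$ be uniform on $[0,2\pi)$, and put
$$
\Theta_t=\Theta\cos t+\Xi\sin t,\qquad \Theta_t'=-\Theta\sin t+\Xi\cos t .
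$$
These are independent standard Gaussian vectors. Run the procedure on $\Theta_t$.

For fixed $(\Theta,\Xi)$, the tests of one round cut the circle into at most $2n$ arcs. Apart from finitely many values of $t$, there are thus at most $(2n)^R$ histories and $n(2n)^R$ listed vectors. For each such $\ell$, the event $|\langle\ell,\Theta_t\rangle|<\delta|\langle\ell,\Theta_t'\rangle|$ has probability at most $\delta$ over $t$. So this event holds for some listed vector with probability at most $n(2n)^R\delta$.

Now condition on $\Theta_t$, and suppose a listed $\ell$ has $|\langle\ell,\Theta_t\rangle|<\delta\|\ell\|$. With conditional probability above $1/4$ we have $|\langle\ell,\Theta_t'\rangle|\ge\|\ell\|$, and the preceding event occurs. ∎

Put $B=\exp(C_3\Lambda^2)$ for a large constant $C_3$, so that $B\ge\max\{100,N,\eta^{-R}\}$. Define the scales $\beta_j=B^{8j}$ and the distances $t_j=B^4/\beta_j$.

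**Lemma 12 (A poorly served scale).** Fix an $R$-round ranking procedure with budget $N$, and an integer $J\ge1$. There is a $j\in\{1,\dots,J\}$ such that, for $\beta=\beta_j$, an extended procedure with
$$
n_r=\min\{4N,\ 400RN(2N)^r/J\}
$$
reproduces all its rankings with probability at least $0.98$.

*Proof.* Let run $j$ be the run with $\beta=\beta_j$. Call it *clean* if $\|g\|,\|G\|_{\rm op}\le B$ and every queried equal-norm pair satisfies
$$
|\langle G,W\rangle|\ge\|W\|_F/B,\qquad |f_\beta(x)-f_\beta(y)|\ge\|p\|/B .
$$
By Lemma 11 with $\Theta=(g,G)$ and $n=2N^2$, each run is clean with probability at least $0.99$.

*Clusters.* Let $X$ be the set of points queried up to and including a given round. Join two points of equal norm if $\min\|x\pm y\|\le t_j$, and let $\mathcal P_j$ be the partition into connected components. Then $\mathcal P_{j+1}$ refines $\mathcal P_j$. The numbers $b_j(X)=|\mathcal P_{j+1}|-|\mathcal P_j|$ therefore satisfy $\sum_jb_j(X)\le N$.

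Represent each block of $\mathcal P_{j+1}$ by its earliest point. For $x\in X$, let $\bar x$ be that representative or its negative, whichever is closer to $x$. Then $\|x-\bar x\|\le Nt_{j+1}$.

*Comparisons in a clean run.* Take distinct points $x,y\in X$ of equal norm in a clean run $j$. If $\|q\|>t_j$, then
$$
\beta_j|\langle G,W\rangle|\ge\frac{\beta_j\|p\|\|q\|}{\sqrt2B}>B\|p\|\ge|g^\top p| .
$$
A test of type (a) decides the comparison.

If $\|q\|\le t_j$, then $\|p\|\ge\|x\|\ge1$ and
$$
|f_\beta(x)-f_\beta(\bar x)|\le3B\beta_j\|x\|\,Nt_{j+1}\le3\|x\|/B^2<\|p\|/(2B).
$$
The same bound holds for $y$, so the comparison has the sign of $f_\beta(\bar x)-f_\beta(\bar y)$. If $x$ and $y$ share a block of $\mathcal P_{j+1}$, then $\bar y=-\bar x$ and a test of type (b) decides it. Otherwise they share a block of $\mathcal P_j$ that splits in $\mathcal P_{j+1}$. The splitting blocks contain at most $2b_j(X)$ finer blocks. Tests of type (c) on their at most $4b_j(X)$ signed representatives decide all remaining comparisons.

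*Counting histories across scales.* Fix $g$, $G$, the seed and $X$. If $b_j(X)=0$, then $\|q\|\le t_j$ holds exactly when $\bar y=-\bar x$. In a clean run, the ranking of $X$ then depends on $j$ only through $\mathcal P_j$. There are at most $N$ distinct partitions, and at most $N$ indices with $b_j(X)>0$. Hence clean runs produce at most $2N$ rankings of $X$.

By induction, clean runs have at most $(2N)^r$ distinct histories after $r$ rounds. Each history determines the set $X_{r,j}$ queried through round $r+1$. Therefore
$$
\sum_{j=1}^J\mathbf 1\{\text{run }j\text{ is clean}\}\sum_{r=0}^{R-1}\frac{b_j(X_{r,j})}{N(2N)^r}\le R .
$$
For some fixed $j$, the expectation of the $j$th summand is at most $R/J$. By Markov's inequality, with probability at least $0.98$ this run is clean and $4b_j(X_{r,j})\le n_r$ for every $r$.

The extended procedure makes the tests described above. It stops if a budget would be exceeded or the answers do not form a weak order. On the event just identified, it reproduces every ranking. ∎

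### C.4 Proof of the minimax bound

If $\tau<C_0B^8$, take $\beta=\tau/C_0$ and $n_r=N$. The ranking procedure is then itself an extended procedure. Every $J_r(N)$ is $O(\Lambda^2)$, so $\alpha_R\ge\Lambda^{-CR}\mathcal E(N)$.

Otherwise take
$$
J=\Big\lfloor\frac{\log(\tau/C_0)}{8\log B}\Big\rfloor\ge\Lambda^{-C}\log(1+\tau),
$$
and use the scale $\beta_j\le\tau/C_0$ from Lemma 12. Since $\beta_j\eta^R\ge1$, we have $\alpha_R=\prod_r\gamma_r$. Moreover, $4d/n_r\ge\Lambda^{-C}dJ_r(2N)/N$. Hence $\alpha_R\ge\Lambda^{-CR}\mathcal E_2(2N)$.

In both cases an extended procedure has error at most $\varepsilon$ with probability at least $0.72$. Lemma 10 and (3) give
$$
\varepsilon\ge c\,\alpha_R\ge\Lambda^{-CR}\mathcal E(2N)\ge\mathcal E(2\Lambda^CN). \tag{13}
$$
Thus $N_0\le2\Lambda^CN$, which completes the proof of Theorem 1. ∎

## D Proof of the Finite-Resolution Law

Multiplying $\tau$ by a fixed power of $\Lambda$ changes the rate in (2) by at most a fixed power of $\Lambda$.

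**Upper bound.** Take $a=\Lambda^C\sqrt d\,\nu/(\varepsilon g_{\min})$. The resolution condition of Theorem 1 holds, and $\tau_a\le\Lambda^C\tau$.

**Lower bound.** As before, we may assume $d\le N\le d/\varepsilon$. For a small constant $c_1$, put
$$
a=\frac{c_1\sqrt d\,\nu}{\varepsilon g_{\min}\Lambda}.
$$
Use the instances
$$
\varsigma\big(f_\beta(x/a)+t\|x/a\|^2\big),\qquad \varsigma=Cag_{\min}/\sqrt d,
$$
with $t\to\infty$. On the event of Appendix C.1, they belong to the class whenever $\beta\le caL/g_{\min}$. This is the range $\beta\le\tau'/C_0$ for some $\tau'=\Theta(\tau/\Lambda)$.

Choose $\beta$ and $n_0$ as in Appendix C.4, with $R=1$ and $\tau'$ in place of $\tau$, considering only the queries of norm at least $a$. Put $\alpha=C'\varepsilon$, where $C'$ is large enough that the error $c\alpha$ in Lemma 10 exceeds $\varepsilon$. Suppose, for a contradiction, that $\alpha\le\alpha_1$.

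Let $\tilde g$ be as in Lemma 10. At points with $\|x\|<a$, perturb the objective by $\varsigma(\tilde g-g)^\top x/a$, clipped to $[-\nu,\nu]$. Given $(g,\tilde g)$, this is an admissible fixed perturbation. The queries of a one-round procedure are independent of $g-\tilde g$. With probability at least $0.99$, all unclipped perturbations at these queries have modulus at most $C\varsigma\alpha\sqrt\Lambda$. This is at most $\nu$ for small $c_1$, so no clipping occurs.

On this event, the order among queries of norm below $a$ can be computed from $G$ and $\tilde g$, and these queries precede all others. The procedure is therefore reproduced by an extended procedure with the side information allowed in Lemma 10. That procedure succeeds with probability at least $0.7$, contradicting the lemma.

Hence $\alpha_1<C'\varepsilon$. The calculation in (13) now gives the lower bound in (2) with $\tau'$, and therefore with $\tau$. ∎
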